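# Any Dictionary Will Do: On the Resolution Limit of Noisy Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding asks for an unknown dictionary $A\in\mathbb R^{d\times p}$ given noisy sparse combinations $y=Az+\epsilon$ of its columns, called atoms. Known polynomial-time algorithms reach high accuracy only under incoherence, restricted isometry, or a linear independence condition. We show that for independent coefficients none of these conditions is needed, and that the difficulty is governed by one number, $\tau=\|\mathrm{Cov}(y)\|_{op}^{1/2}$. For a tight frame with $k$ active atoms and noise variance $\sigma^2$, this number is $\sqrt{k/d+\sigma^2}$. Fix any $\delta>0$, and let $p$ be polynomial in $d$. We give a polynomial-time algorithm that locates every atom of an arbitrary dictionary to within $d^{\delta}\tau$ and returns no spurious atoms, given only an upper bound on $p$. Every atom at distance at least $d^\delta\tau$ from the others is recovered to any inverse-polynomial accuracy. Conversely, at separation $d^{-\delta}\tau$, no estimator with polynomially many samples and polynomially many output columns can succeed, even when the noise is an arbitrarily small inverse polynomial. The statistical and computational resolution limits therefore agree up to the factors $d^{\pm\delta}$.

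## 1 Introduction

Since the work of Olshausen and Field (1997), sparse coding has been a standard way to extract interpretable features from data. The data are modeled as $y=Az+\epsilon$, where the columns of $A\in\mathbb R^{d\times p}$ are the features, $z$ has about $k$ nonzero entries, and $\epsilon$ is noise. The central theoretical problem is to recover $A$ from samples of $y$.

Because $p$ is rarely known, one usually fits a dictionary with too many columns. Sulam et al. (2022) showed that such *over-realization* can help on noiseless data. Chidambaram et al. (2023) showed that noise changes the picture: a wide dictionary can have smaller reconstruction loss than $A$ while missing its atoms. They proposed a masked loss, and proved that an incoherent $A$ becomes optimal for it as the signal-to-noise ratio tends to infinity. That result concerns a population objective. It does not say what an efficient algorithm can recover at a given noise level.

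Their analysis, like most of the theory, also requires nearly orthogonal atoms. This assumption comes from compressed sensing, where it is used to decode $z$ when $A$ is known. It excludes dictionaries that contain small shifts or rotations of the same feature, and it is not clear that *learning* $A$ requires it. This leads to the question we study:

> *Given noisy data from an arbitrary dictionary of unknown size, how accurately can the atoms be recovered, and can that accuracy be reached in polynomial time?*

### 1.1 Main Contributions and Outline

We answer this question for independent coefficients, up to an arbitrarily small polynomial factor. Section 2 sets up the problem. Scale the active coefficients to have size about one, and let $\tau^2$ bound the variance of $y$ in every direction.

Theorem 3.2 gives a polynomial-time algorithm with resolution $d^\delta\tau$ for every dictionary. It first builds a heavily over-realized dictionary and then prunes it to at most $p$ columns. Atoms that are isolated at this resolution are recovered to any inverse-polynomial accuracy. For nearly tight frames, the result allows all of the following at once, for any fixed $\beta>0$:

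- any polynomial overcompleteness;
- sparsity $d^{1-\beta}$;
- noise with polynomially more energy than the signal;
- coherence $1-d^{-\Omega(1)}$.

Theorem 3.5 shows that resolution $d^{-\delta}\tau$ is impossible with polynomially many samples, whatever the running time and whatever polynomial amount of over-realization is used. The bound persists when the noise is negligible, because the other active atoms act as noise. Full proofs are in Appendix A.

### 1.2 Related Work

**Sparse Coding.** Spielman et al. (2012) and Sun et al. (2017) learn invertible dictionaries. Arora et al. (2014, 2015) and Agarwal et al. (2014) learn incoherent overcomplete dictionaries at sparsity up to about $\sqrt d$. Awasthi and Vijayaraghavan (2018) allow semirandom supports, and Novikov and White (2022) reach almost linear sparsity under restricted isometry.

The closest results are those of Barak et al. (2015) and Ma et al. (2016), who treat coherent dictionaries by the sum-of-squares method. They allow dependent coefficients and denser codes than we do. For general dictionaries, however, their running time is polynomial only when the accuracy and $\|A\|_{op}$ are constants. We obtain polynomially small error with polynomially large $\|A\|_{op}$. Statistical aspects of nearly colliding atoms have recently been studied by Peng (2026); see also arXiv:2612.26997.

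**Tensor Methods and Mixtures.** Algorithms for overcomplete independent component analysis, such as that of Goyal et al. (2014), need a fixed tensor power of the atoms to be linearly independent. In our setting, moments of fixed order need not even determine the dictionary (Remark 3.4).

For Gaussian mixtures, where each sample contains a single component, separation $p^{\delta}$ times the noise level suffices in polynomial time (Hopkins and Li, 2018; Kothari et al., 2018; Diakonikolas et al., 2018). Theorem 3.2 is an analogue in which polynomially many components are superposed in each sample.

**Sources of Our Techniques.** Several ingredients are borrowed:

- Confining parameters to the near-zero set of learned polynomials is due to Diakonikolas and Kane (2020).
- Guessing several samples that share an atom appears in Arora et al. (2015) and Awasthi and Vijayaraghavan (2018). Our use of these samples inside a semidefinite program is in the spirit of Hopkins (2020).
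- Taking the logarithm of a convolution is known as decompounding (Buchmann and Grübel, 2003).
- Our peeling argument is inspired by partial identification (Wigderson and Yehudayoff, 2012), and it uses a standard ball-growing step.
- The lower bound uses moment matching, as in Regev and Vijayaraghavan (2017).

To our knowledge, the decoding argument of Proposition A.1 and the constant-depth construction of Lemma A.2 are new.

## 2 Preliminaries and Setup

**Notation.** The columns $a_1,\dots,a_p$ of $A$ are unit vectors. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $e_1,\dots,e_d$ for the standard basis. Atoms are defined only up to sign, so we use $\mathrm{dist}(a,b)=\min(\|a-b\|,\|a+b\|)$. Running time counts arithmetic operations. Eigenvalue problems and semidefinite programs are solved to inverse-polynomial accuracy.

### 2.1 Background on Sparse Coding

Following Sulam et al. (2022) and Chidambaram et al. (2023), the recovery error of a dictionary $B$ with any number of columns $B_j$ is
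$$d_R(A,B)=\frac1p\sum_{i=1}^p\min_j \mathrm{dist}(a_i,B_j)^2 .$$
Our lower bound holds for $d_R$. Our upper bound is stronger than a bound on $d_R$, since it controls every atom of $A$ and every column of $B$.

### 2.2 Generalized Cumulants and Pseudo-Expectations

For a random vector $X$, define the operator $T_XF(x)=\mathbb E F(x+X)$. Given an integer $t$, put
$$\log_t T=\sum_{j=1}^t\frac{(-1)^{j+1}}{j}(T-1)^j,\qquad \mathcal K_X(F)=\big((\log_tT_X)F\big)(0).$$
Thus $\mathcal K_X(F)$ is a fixed linear combination of the numbers $\mathbb EF(X^{(1)}+\dots+X^{(j)})$ for $0\le j\le t$, where the $X^{(l)}$ are independent copies of $X$. It can therefore be estimated from samples. For monomials of degree $2t$ it is the usual cumulant. We will also apply it to functions that are not polynomials.

A *pseudo-expectation of degree $2t$ on the sphere* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t$ in $x\in\mathbb R^d$ such that
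$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}g^2\ge0\quad(\deg g\le t),\qquad \tilde{\mathbb E}[(\|x\|^2-1)g]=0\quad(\deg g\le 2t-2).$$
It satisfies the Cauchy–Schwarz inequality for polynomials of degree at most $t$. Minimizing $\tilde{\mathbb E}g$ over all such functionals is a semidefinite program of size $d^{O(t)}$.

### 2.3 Conditions on the Data-Generating Process

Our guiding example is the *Bernoulli–Gaussian model*. Each $z_i$ is independently standard Gaussian with probability $q=k/p$ and zero otherwise, and $\epsilon\sim\mathcal N(0,\sigma^2I_d)$. In this model
$$\|\mathrm{Cov}(y)\|_{op}=\frac kp\|A\|_{op}^2+\sigma^2 .$$
If $A$ is a nearly tight frame, meaning $\|A\|_{op}^2=O(p/d)$, this is $O(k/d+\sigma^2)$. The frame condition does not restrict the angle between any particular pair of atoms, and it even allows repeated atoms.

## 3 Main Results

Our algorithm works in a more general model, in which the coefficients may have different and unknown laws.

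**Assumption 3.1.** Samples are independent copies of $y=Az+\epsilon$, where $A\in\mathbb R^{d\times p}$ is any matrix with unit columns, and $z_1,\dots,z_p,\epsilon$ are independent and centered. The learner knows an integer $N\ge\max(d,p)$ and a number $\tau$ such that:

1. $\mathbb P(|z_i|\ge1)\ge 1/N$ and $\mathbb Ee^{|z_i|}\le N$ for every $i$.
2. $\mathrm{Cov}(y)\preceq\tau^2I_d$.
3. The noise is Gaussian with any covariance, or has independent coordinates. In either case $\mathbb Ee^{|\langle\epsilon,u\rangle|/\tau}\le N$ for all unit vectors $u$.

**Theorem 3.2 (Recovery of Arbitrary Dictionaries).** *Fix $\delta\in(0,1)$ and $K\ge1$. There is an algorithm with time and sample complexity $N^{O_{\delta,K}(1)}$ that has the following guarantee. Suppose that Assumption 3.1 holds, $N^\delta\tau\le1$, and $N\ge N_0(\delta,K)$. With probability at least $1-1/N$, the algorithm outputs a dictionary $B$ with at most $p$ unit columns such that:*

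1. *Every atom of $A$ is within distance $N^\delta\tau$ of a column of $B$, and every column of $B$ is within distance $N^\delta\tau$ of an atom. In particular, $d_R(A,B)\le N^{2\delta}\tau^2$.*
2. *Every atom $a_i$ with $\min_{j\ne i}\mathrm{dist}(a_i,a_j)\ge N^\delta\tau$ is within distance $N^{-K}$ of a column of $B$.*

**Proof Sketch.** The algorithm has two stages.

*Over-realize.* A cumulant of constant order $2t$ gives a subspace $W$ of dimension at most $2N$ that nearly contains every $a_i^{\otimes t}$. We guess $t$ samples $y_l$ in which the same atom $a$ is active, and we guess the numbers $\langle y_l,a\rangle$. A semidefinite program then searches for a unit vector $x$ that has these inner products and satisfies $x^{\otimes t}\in W$.

Multiplying the $t$ linear constraints bounds the error in terms of the tensor product of $t$ independent interference vectors. Only its projection onto a space of dimension $2N$ matters, and this projection has norm $O(\sqrt N\tau^t)$. Taking a $t$-th root gives error $O(N^{1/(2t)}\tau)$. Wrong guesses only add extra columns.

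*Prune.* We need to decide whether a candidate column has a true atom nearby. For a smooth homogeneous function $F$ that ignores all but a few linear measurements of its input, we show that
$$\mathcal K_y(F)\approx\sum_i\kappa_iF(a_i)$$
with positive weights $\kappa_i$. We would like $F$ to be a narrow bump around the candidate, but such a bump depends on all $d$ directions.

We prove that near any set of polynomially many points, a bump can be written as a polynomial-size signed sum of functions that each use few directions. The first stage supplies such a set of points. The bump then detects the atoms near the candidate and measures their mean.

For the standard model, taking $N=\lceil4d^K\rceil$ and a small enough exponent in Theorem 3.2 gives the following.

**Corollary 3.3.** *Fix $\beta,\delta>0$ and $K\ge1$. In the Bernoulli–Gaussian model, suppose that $p\le d^K$, $\|A\|_{op}^2\le Kp/d$, $1\le k\le d^{1-\beta}$, and $\sigma^2\le d^{-\beta}$. If the atoms have pairwise distance at least*
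$$d^{\delta}\sqrt{k/d+\sigma^2},$$
*then with high probability one can determine $p$ and recover every atom to error $d^{-K}$ in time $\mathrm{poly}(d)$.*

The corollary includes $\sigma^2=k/d$, where the noise and the signal have equal energy. Noise at this level does not leave an error floor of order $\sigma$.

**Remark 3.4.** Split $\mathbb R^d$ into $d/2$ orthogonal planes, and place $M=\lceil d^{0.1}\rceil$ atoms in each plane along equally spaced lines. This is a tight frame of coherence $1-\Theta(d^{-0.2})$. Corollary 3.3 applies to it for $k\le d^{0.7}$ and $\sigma^2\le d^{-0.3}$. Rotating the atoms within a plane changes no moment of $y$ of order less than $2M$. Hence no method that uses only moments of constant or logarithmic order can prove the corollary.

Our second result shows that $\tau$ is the correct scale in both parts of Theorem 3.2.

**Theorem 3.5 (The Resolution Limit).** *Fix $\delta\in(0,1)$ and $K\ge1$, and let $d$ be large. Let $d^{-1+\delta}\le q\le1/2$ and $d^{-K}\le\sigma\le1$, and put $\tau^2=q+\sigma^2$. There is a distribution over dictionaries $A$ with $\Theta(d)$ unit columns, $\|A\|_{op}=O(1)$, and pairwise distances at least $d^{-\delta}\tau$, for which the following holds. In the Bernoulli–Gaussian model with parameters $q$ and $\sigma$, every estimator $B$ that uses at most $d^K$ samples and has at most $d^K$ columns satisfies*
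$$\mathbb E\,d_R(A,B)\ge d^{-2\delta}\tau^2 .$$

**Proof Sketch.** We arrange atoms in small clusters, each a randomly rotated spherical design. A second family of atoms creates nearly Gaussian interference of variance about $q$ in the directions that distinguish the members of a cluster. After this blurring, the rotation of a design is almost invisible. A polynomial-size list cannot cover all of its possible positions.

These instances have $q=\Theta(k/d)$ and $\|\mathrm{Cov}(y)\|_{op}=O(\tau^2)$. So when $k/d$ and $\sigma$ are polynomially small, the best worst-case error $d_R$ attainable with polynomial resources is $k/d+\sigma^2$, up to factors $d^{\pm\delta}$ for arbitrarily small $\delta$. This holds whether the resource is samples or time.

## 4 Conclusion

For independent coefficients, learning a dictionary does not require the geometric conditions used to decode a sparse signal. The other active atoms and the noise together set a resolution $\tau$. Structure polynomially above this scale can be learned in polynomial time. Structure polynomially below it cannot in general be learned from polynomially many samples.

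The result has limits. The exponent of the running time grows very quickly as $\delta\to0$, so we do not propose the algorithm for practical use and report no experiments. Linear sparsity and constant per-coordinate noise fall outside the theorem. We also assume independent coefficients, whereas Chidambaram et al. (2023) allow arbitrary support distributions. It remains open whether $N^\delta$ can be replaced by a polylogarithmic factor, and whether gradient descent on a masked loss can reach the same resolution.

## A Full Proofs

The letter $C$ denotes constants that depend only on fixed parameters such as $\delta$, $K$ and $t$. We take $N$ (or $d$, in Section A.2) large in terms of these parameters. The auxiliary Lemmas A.3–A.5 are proved in Section A.3.

### A.1 Proof of Theorem 3.2

We work under Assumption 3.1 with $\tau\le N^{-\delta}$. Since $\mathrm{Cov}(y)\succeq(\mathbb Ez_i^2)\,a_ia_i^T$, we have
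$$1/N\le\mathbb Ez_i^2\le\tau^2. \tag{A.1}$$

The assumption also gives $\mathbb E\|y\|^{4t}\le N^{O(t)}$. So if $|F(x)|\le C\|x\|^{2t}$, Chebyshev's inequality lets us estimate $\mathcal K_y(F)$ from polynomially many samples, with any inverse-polynomial error and failure probability. We use fresh samples for every estimate.

#### Step 1: An over-realized dictionary

**Proposition A.1.** *For each $\gamma\in(0,\delta]$ there are a constant $b\ge1$ and a polynomial-time algorithm that outputs a list $L$ of at most $N^b$ unit vectors. With probability at least $1-N^{-2}$, every atom $a_i$ has some $c_i\in L$ with $\|a_i-c_i\|\le N^\gamma\tau$.*

*Proof.* Let $t\ge2/\gamma$ be a power of two, and let $\zeta=N^{-2t}$.

**The subspace.** Let $M$ be the matrix obtained by applying $\mathcal K_y$ to each entry of $x^{\otimes t}(x^{\otimes t})^T$. Let $D$ be the orthogonal projection that deletes the $d$ coordinates $e_l^{\otimes t}$. By Lemmas A.3 and A.4(a), this deletion removes the contribution of the noise:
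$$DMD=\sum_{i=1}^p\kappa_i\,(Da_i^{\otimes t})(Da_i^{\otimes t})^T,\qquad\kappa_i\ge\frac1{2N}.$$

Compute a symmetric estimate of $DMD$ with operator norm error at most $\zeta_0=\zeta^2/(4N)$. Let $\Pi_0$ project onto its eigenvectors with eigenvalue greater than $\zeta_0$. There are at most $p$ of them, and
$$(I-\Pi_0)DMD(I-\Pi_0)\preceq2\zeta_0I.$$
Hence $\|(I-\Pi_0)Da_i^{\otimes t}\|\le\zeta$ for all $i$.

Let $W$ be the span of these eigenvectors and the tensors $e_l^{\otimes t}$, and let $\Pi$ project onto $W$. Then
$$\dim W\le2N,\qquad\|(I-\Pi)a_i^{\otimes t}\|\le\zeta\quad\text{for all }i. \tag{A.2}$$

**The list.** Draw $N^{t+1}$ independent $t$-tuples $(y_1,\dots,y_t)$ of samples. For each tuple and each $\beta\in(\zeta\mathbb Z\cap[-N,N])^t$, minimize
$$\tilde{\mathbb E}\Big[\|(I-\Pi)x^{\otimes t}\|^2+\sum_{l=1}^t(\langle y_l,x\rangle-\beta_l)^2\Big] \tag{A.3}$$
to additive accuracy $\zeta^2$, over pseudo-expectations of degree $2t$ on the sphere. If $\tilde{\mathbb E}x\neq0$, add its normalization to $L$. The running time and the size of $L$ are polynomial in $N$.

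**A good tuple exists.** Fix $W$ and an atom $a=a_i$. Put $P=I-aa^T$, and let $\Pi'$ project onto $P^{\otimes t}W$. For a given tuple, write
$$y_l=z^{(l)}_ia+Y_l,\qquad Z=Py_1\otimes\dots\otimes Py_t .$$

With probability at least $N^{-t}$, we have $|z_i^{(l)}|\ge1$ for all $l$. Conditionally on this event, the $Y_l$ are independent and centered, with covariance at most $\tau^2I$. Since $Py_l=PY_l$, it follows that $\mathbb EZZ^T\preceq\tau^{2t}I$. Therefore $\mathbb E\|\Pi'Z\|^2\le2N\tau^{2t}$.

Under the same conditioning, $\mathbb P(|\langle Y_l,a\rangle|>1/2)\le4\tau^2=o(1)$ and $\mathbb P(\|y_l\|>N)=o(1)$. By Markov's inequality, with conditional probability at least $1/2$,
$$\|\Pi'Z\|^2\le8N\tau^{2t},\qquad|\langle y_l,a\rangle|\ge\tfrac12,\qquad\|y_l\|\le N\quad\text{for all }l. \tag{A.4}$$
Except with probability $Ne^{-N/2}$, every atom therefore has a tuple satisfying (A.4).

**A good tuple yields the atom.** Put $\beta_l^*=\langle y_l,a\rangle$, and consider a grid point with $|\beta_l-\beta_l^*|\le\zeta$ for all $l$. Evaluation at $a$ is a pseudo-expectation. By (A.2), the computed value of (A.3) is thus at most $(t+2)\zeta^2$.

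Let $s=1-\langle a,x\rangle$. Since $y_l=\beta_l^*a+Py_l$,
$$\langle Py_l,x\rangle-\beta_l^*s=\langle y_l,x\rangle-\beta_l^* .$$
The square of this polynomial has pseudo-expectation at most $C\zeta^2$. In the product $\prod_l(\beta_l^*s)$, replace the factors by $\langle Py_l,x\rangle$ one at a time. Bounding each change by Cauchy–Schwarz and Lemma A.5(a) gives
$$\Big|\Big(\prod_l\beta_l^*\Big)\tilde{\mathbb E}s^t-\tilde{\mathbb E}\langle Z,x^{\otimes t}\rangle\Big|\le C\zeta N^t. \tag{A.5}$$

Since $P^{\otimes t}Z=Z$ and $(I-\Pi')P^{\otimes t}\Pi=0$, we have
$$\langle Z,x^{\otimes t}\rangle=\langle\Pi'Z,(Px)^{\otimes t}\rangle+\langle Z,(I-\Pi')P^{\otimes t}(I-\Pi)x^{\otimes t}\rangle .$$
The pseudo-expectation of the second term has absolute value at most $C\zeta N^t$. That of the first has absolute value at most $\|\Pi'Z\|\,(\tilde{\mathbb E}\|Px\|^{2t})^{1/2}$.

Write $\mu=\tilde{\mathbb E}s^t\ge0$. Combining these bounds with (A.4), (A.5) and Lemma A.5(b) gives
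$$2^{-t}\mu\le\sqrt{8N}\,\tau^t\,(2^t\mu)^{1/2}+C\zeta N^t .$$
By (A.1), $\zeta N^t=N^{-t}\le\tau^{2t}$. Hence $\mu\le CN\tau^{2t}$, and Lemma A.5(b) gives $\tilde{\mathbb E}s\le CN^{1/t}\tau^2<1$.

The vector $\tilde{\mathbb E}x$ has norm at most one, and its inner product with $a$ is $1-\tilde{\mathbb E}s$. Its normalization $c$ therefore satisfies $\|c-a\|^2\le2\tilde{\mathbb E}s\le N^{2\gamma}\tau^2$. ∎

#### Step 2: Bump functions built from few directions

Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. Given a finite set $X\subset\mathbb R^d$ and $r>0$, a *window of width $m$* is a function
$$G(v)=Q\Big(\theta\big(\tfrac{\langle v-x_1,u_1\rangle}{r_1}\big),\dots,\theta\big(\tfrac{\langle v-x_m,u_m\rangle}{r_m}\big)\Big).$$
Here $x_l\in X$, $\|u_l\|=1$, $r_l\ge r$, and $Q$ is a multilinear polynomial that maps $[0,1]^m$ into $[0,1]$. In our construction, $Q$ is always given by a formula of size $O(m)$.

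**Lemma A.2.** *For all $\gamma\in(0,1)$ and $b\ge1$ there is a constant $H$ with the following property. Let $X\subset\mathbb R^d$ have at most $N^b$ points and diameter at most $Nr$. In polynomial time one can construct a function $f$ that is a signed sum of at most $N^H$ windows, each of width at most $N^\gamma$. For every $v$ within distance $r$ of $X$, it satisfies*
$$0\le f(v)\le1,\qquad f(v)=1\ \text{ if }\|v\|\le N^\gamma r,\qquad f(v)=0\ \text{ if }\|v\|>3N^\gamma r .$$

*Proof.* We build a partition of unity near $X$.

**Local scales.** Put $\nu=\lceil4b/\gamma\rceil$ and $\Gamma=N^{\gamma/\nu}$. Let $n(x,\rho)$ be the number of points of $X$ within distance $\rho$ of $x$. Each $x\in X$ has a scale $\rho(x)\in\{r,\Gamma r,\dots,\Gamma^{\nu-1}r\}$ such that
$$n(x,\Gamma\rho(x))\le N^{\gamma/4}\,n(x,\rho(x)), \tag{A.6}$$
because otherwise $|X|>N^{\nu\gamma/4}\ge N^b$.

Call $x'$ *far from $x$* if $\|x'-x\|>\Gamma\rho(x)/4$. Say that a unit vector $u$ *cuts $x'$ from $x$* if $|\langle x'-x,u\rangle|>5\rho(x)$. Let $\mathcal U$ be the set of normalized differences of distinct points of $X$, so that $|\mathcal U|\le N^{2b}$. Put $\alpha=N^{-\gamma/4}$.

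**Peeling.** Set $X_0=X$. In round $j$, process each $x\in X_j$ as follows.

1. Let $S$ be the set of points of $X_j$ that are far from $x$.
2. While $S$ is nonempty and some $u\in\mathcal U$ cuts at least an $\alpha$ fraction of $S$ from $x$, record $u$ and delete the points it cuts. At most $1+b\alpha^{-1}\log N$ vectors are recorded.
3. If $S$ becomes empty, give $x$ *level $j$*, and let $U_x$ be the set of vectors recorded in this round. Otherwise put $x$ in $X_{j+1}$, and call the remaining set $S_j(x)\subseteq X_j$.

**Peeling takes a constant number of rounds.** Put
$$s=\lceil12b/\gamma\rceil,\qquad n_0=\lfloor2\nu/\gamma\rfloor+1,\qquad h=s^{n_0}.$$
We claim that $X_h$ is empty.

Suppose that $x_0\in X_h$. For $j=1,\dots,h$, draw $x_j$ uniformly from $S_{h-j}(x_{j-1})$, and put $\xi_j=x_j-x_{j-1}$. Say that step $j$ is *aligned* with $u\in\mathcal U$ if
$$|\langle\xi_j,u\rangle|\ge20\|\xi_j\|/\Gamma .$$
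Since $x_j$ is far from $x_{j-1}$, alignment implies that $u$ cuts $x_j$ from $x_{j-1}$. So for any $u\in\mathcal U$ determined by the earlier steps, alignment has conditional probability at most $\alpha$.

The probability that some $u\in\mathcal U$ is aligned with $s$ or more steps is at most $N^{2b}2^h\alpha^s=o(1)$. The probability that some step is aligned with the direction of an earlier step is at most $h^2\alpha=o(1)$. Fix a walk for which neither event occurs. In particular,
$$|\langle\xi_i,\xi_j\rangle|\le20\|\xi_i\|\|\xi_j\|/\Gamma\qquad(i\neq j).$$

Give step $j$ the color $\lfloor\log_{\sqrt\Gamma}(\|\xi_j\|/r)\rfloor$. Since $r\le\|\xi_j\|\le Nr$, there are at most $n_0$ colors. Consider an interval $I$ of steps. Let $\xi_I$ be their sum and $\ell$ their maximum length. If $j\in I$ has the largest color occurring in $I$, then $\|\xi_j\|\ge\ell/\sqrt\Gamma$. For large $N$,
$$\langle\xi_j,\xi_I\rangle\ge\|\xi_j\|\Big(\frac{\ell}{\sqrt\Gamma}-\frac{20h\ell}{\Gamma}\Big)>\|\xi_j\|\,\frac{20h\ell}{\Gamma}\ge\frac{20}{\Gamma}\|\xi_j\|\|\xi_I\| .$$
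Thus $\xi_I\ne0$, and step $j$ is aligned with $\xi_I/\|\xi_I\|\in\mathcal U$.

It follows that in every interval, the largest color occurs at most $s-1$ times. A sequence with this property and at most $n$ colors has length at most $s^n-1$. Indeed, removing the largest color leaves at most $s$ intervals with at most $n-1$ colors each, and induction applies. This contradicts $h=s^{n_0}$ and proves the claim.

**Local windows.** For $x\in X$, define
$$J_x(v)=\prod_{u\in U_x}\theta\big(\langle v-x,u\rangle/\rho(x)\big).$$
Then $J_x(v)=1$ whenever $\|v-x\|\le3\rho(x)$.

Now suppose that $x$ has level $j$ and that $v$ is within distance $r$ of some $x'\in X_j$. If $x'$ is far from $x$, then a vector of $U_x$ cuts it from $x$, so $J_x(v)=0$. Otherwise $\|v-x\|\le\Gamma\rho(x)/4+r$. For such $x$ and $v$ we conclude that
$$J_x(v)\ne0\quad\Longrightarrow\quad\|v-x\|\le\Gamma\rho(x)/3. \tag{A.7}$$

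**Resolving overlaps.** Partition $X$ into at most $h\nu$ groups according to level and scale. Number the groups in order of nondecreasing level.

In a group $g$ with level $j$ and scale $\rho$, choose a maximal subset $\mathcal N_g$ whose pairwise distances exceed $2\rho$. Order it by nonincreasing $n(x,\rho)$. For $x\in\mathcal N_g$, let $E(x)$ be the set of earlier points of $\mathcal N_g$ within distance $2\Gamma\rho/3$ of $x$.

The balls of radius $\rho$ around the points of $E(x)$ are disjoint. They lie in the ball of radius $\Gamma\rho$ around $x$, and each contains at least $n(x,\rho)$ points of $X$. Hence (A.6) gives $|E(x)|\le N^{\gamma/4}$.

For $x\in\mathcal N_g$, define
$$\chi_x=J_x\prod_{x'\in E(x)}(1-J_{x'}),\qquad\Phi_g=\sum_{x\in\mathcal N_g}\chi_x,\qquad\varphi_x=\chi_x\prod_{g'<g}(1-\Phi_{g'}).$$
Suppose that $v$ is within distance $r$ of $X_j$. By (A.7), the value $\chi_x(v)$ is unchanged if its product is extended to all earlier points of $\mathcal N_g$. The sum defining $\Phi_g$ then telescopes:
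$$\Phi_g(v)=1-\prod_{x\in\mathcal N_g}(1-J_x(v))\in[0,1]. \tag{A.8}$$

**The partition of unity.** Let $v$ be within distance $r$ of a point in group $g_0$. Because the groups are ordered by level, (A.7) and (A.8) apply to every group $g\le g_0$. By maximality of $\mathcal N_{g_0}$, some $x\in\mathcal N_{g_0}$ satisfies $\|v-x\|\le3\rho(x)$. Hence $\Phi_{g_0}(v)=1$.

Consequently $\varphi_x(v)=0$ for all $x$ in groups after $g_0$. The remaining values $\varphi_x(v)$ are nonnegative, and their sum is
$$1-\prod_{g\le g_0}(1-\Phi_g(v))=1 .$$
By (A.7), $\varphi_x(v)\neq0$ implies $\|v-x\|\le N^\gamma r$. Therefore
$$f=\sum_{x:\ \|x\|\le2N^\gamma r}\varphi_x$$
takes the required values.

Finally, expand the factors $1-\Phi_{g'}$. This writes $f$ as a signed sum of at most $(N^b+1)^{h\nu}$ products, each of at most $h\nu$ functions $\chi_x$. Give every occurrence of $\theta$ its own variable. Then each product is a window of width at most $CN^{\gamma/2}\log N\le N^\gamma$. ∎

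#### Step 3: Pruning

*Proof of Theorem 3.2.* Put
$$\gamma=\delta/6,\qquad\omega=N^\gamma,\qquad r=\omega^4\tau,\qquad R=3\omega r .$$
Since $\tau\le\omega^{-6}$, we have $R\le3/\omega$. Obtain $L$ and $b$ from Proposition A.1, and let $H$ be the constant of Lemma A.2.

We now use $\mathcal K_y$ with a new value of $t$, namely any integer
$$t\ge(H+K+6)/\gamma .$$
Neither $b$ nor $H$ depends on this $t$. We test each $c\in L$ as follows.

**A chart at $c$.** For $\langle x,c\rangle\ne0$, let
$$\pi(x)=\frac{x}{\langle x,c\rangle}-c .$$
Normalization is $1$-Lipschitz outside the open unit ball. Hence for unit vectors,
$$\mathrm{dist}(x,x')\le\|\pi(x)-\pi(x')\|. \tag{A.9}$$

Call atom $i$ *visible* if $|\langle a_i,c\rangle|\ge1/\omega$, and in that case write $v_i=\pi(a_i)$. Let
$$X=\{\pi(c'):c'\in L,\ |\langle c',c\rangle|\ge1/(2\omega)\}.$$
This set has diameter at most $4\omega\le Nr$.

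If $i$ is visible, then $\|a_i-c_i\|\le\omega\tau$ implies $\pi(c_i)\in X$ and
$$\|v_i-\pi(c_i)\|\le(\omega+2\omega^2)\,\omega\tau\le r .$$
So the function $f$ given by Lemma A.2 takes its stated values at every visible $v_i$.

**Measuring the bump.** For visible $i$, let $w_i=\kappa_i\langle a_i,c\rangle^{2t}f(v_i)$. These weights are nonnegative, and they vanish unless $\|v_i\|\le R$. We show that
$$m_0=\sum_{i\text{ visible}}w_i\qquad\text{and}\qquad m_1=\sum_{i\text{ visible}}w_iv_i$$
can be estimated to error $N^{-K-3}$ in each coordinate.

Let $G$ be one of the windows in $f$, and put $\psi(s)=s\theta(s)$. Consider the functions
$$F(x)=\langle x,c\rangle^{2t}G(\pi(x))\qquad\text{and}\qquad F(x)=\langle x,c\rangle^{2t}\,\psi(\pi(x)_j)\,G(\pi(x)),\quad 1\le j\le d.$$
The arguments of $\theta$ in $G(\pi(x))$ can be written as
$$\frac{\langle\pi(x)-x_l,u_l\rangle}{r_l}=\frac{\langle x,\ell_l\rangle}{\langle x,c\rangle},\qquad\ell_l=\frac{u_l-\langle c+x_l,u_l\rangle c}{r_l},\qquad\|\ell_l\|\le\frac{3\omega}r .$$
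Likewise $\pi(x)_j=\langle x,e_j-\langle c,e_j\rangle c\rangle/\langle x,c\rangle$.

Since $G$ has width at most $\omega$, Lemma A.4(b) applies with $\Lambda\le C\omega^2/r$, that is, $\Lambda\tau\le C\omega^{-2}$. It gives
$$\Big|\mathcal K_y(F)-\sum_i\kappa_iF(a_i)\Big|\le CN\omega^{-4t}.$$
By Lemma A.3, the atoms that are not visible contribute at most $CN^2\omega^{-2t}$ to the sum.

Now add these estimates, with their signs, over the at most $N^H$ windows of $f$. Since $\psi(s)=s$ for $|s|\le R$, we obtain $m_0$ and the coordinates of $m_1$, with bias at most
$$CN^{H+2}\omega^{-2t}\le N^{-K-3}/2 .$$
Polynomially many samples make the sampling error equally small for all $c\in L$, except with probability $N^{-2}$. Denote the estimates by $\hat m_0$ and $\hat m_1$.

**The test.** Accept $c$ if $\hat m_0\ge1/(8N)$. In that case, let $\hat c$ be the normalization of $c+\hat m_1/\hat m_0$.

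Suppose that $c$ is accepted. Then $m_0\ge1/(9N)$, so some $w_i$ is positive. By (A.9), every atom with $w_i>0$ is within distance $R$ of $c$. The vector $m_1/m_0$ is a convex combination of the corresponding $v_i$, and
$$\|\hat m_1/\hat m_0-m_1/m_0\|\le CN^{-K-3/2}. \tag{A.10}$$
Hence $\mathrm{dist}(\hat c,c)\le2R$, and $\hat c$ is within distance $3R$ of an atom.

Conversely, let $c=c_i$. Then $\|v_i\|\le2\omega\tau$, so $f(v_i)=1$ and $\langle a_i,c\rangle^{2t}\ge1/2$. This gives $m_0\ge1/(4N)$. Thus $c_i$ is accepted, and $\mathrm{dist}(\hat c_i,a_i)\le3R$.

**The output.** Let the columns of $B$ be a maximal subset of the vectors $\hat c$ whose pairwise distances exceed $6R$. No two columns are within distance $3R$ of the same atom, so $B$ has at most $p$ columns. By maximality, every atom is within distance $9R$ of a column. Since
$$12R=36\omega^5\tau<N^\delta\tau,$$
part 1 follows.

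For part 2, let $a_i$ be at distance at least $N^\delta\tau$ from all other atoms, and let $\hat c$ be a column within distance $9R$ of it. Then $\mathrm{dist}(c,a_i)\le11R$. Every atom with positive weight in the test for $c$ is therefore within distance $12R$ of $a_i$, and so it is $a_i$ itself. Thus
$$c+m_1/m_0=a_i/\langle a_i,c\rangle,$$
and (A.10) gives $\mathrm{dist}(\hat c,a_i)\le N^{-K}$. ∎

### A.2 Proof of Theorem 3.5

We use the existence of spherical designs (Seymour and Zaslavsky, 1984). For all $D\ge2$ and $t\ge1$, there is a finite subset $\mathcal X$ of the unit sphere of $\mathbb R^D$ such that every polynomial of degree at most $t$ has the same average on $\mathcal X$ as on the sphere.

*Proof.* Fix $D$ with $(D-1)\delta/3\ge K+1$. Let $\mathcal X$ be a design for a constant $t$ that we choose below. Put
$$\Delta=d^{-\delta/3}\tau,\qquad n=\lceil\Delta^{-2}\rceil .$$

**The dictionary.** A *block* uses orthonormal vectors $f_l$, $g_j$ and $g_{jl}$, for $l\le D$ and $j\le n$. Identify the span of the $f_l$ with $\mathbb R^D$. The block contains two kinds of atoms:

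- the *pairs* $\sqrt{1-\Delta^2}\,g_{jl}\pm\Delta f_l$;
- the *clusters* $\{\sqrt{1-\Delta^2}\,g_j+\Delta O_jv:v\in\mathcal X\}$, where the $O_j$ are independent uniformly random orthogonal matrices.

A block has dimension $O(n)=O(d^{1-\delta/3})$. Let $A$ consist of as many mutually orthogonal, independently drawn blocks as fit in $\mathbb R^d$. Then $p=\Theta(d)$, and a constant fraction of the atoms lie in clusters. Pairwise distances are $\Omega(\Delta)$, which exceeds $d^{-\delta}\tau$.

In each block, the rows indexed by the $g$'s have bounded operator norm. The rows indexed by the $f$'s have squared Frobenius norm $O(n\Delta^2)=O(1)$. Hence $\|A\|_{op}=O(1)$.

**One rotation is almost invisible.** We claim that replacing a single $O_j=O$ by any $O'$ changes the law of $y$ by at most $d^{-K-1}$ in total variation.

The contributions of the other clusters and the other blocks are independent summands with the same law in both cases. Removing them can only increase the distance. So can revealing the variable $\mathcal G$ that records, for each pair, the number of its active atoms and the sum of its two coefficients.

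Given $\mathcal G$, only the $D+1$ coordinates along $g_j,f_1,\dots,f_D$ carry information about $O$. Write $w=(w_0,w')\in\mathbb R\times\mathbb R^D$. The conditional density $P_{O,\mathcal G}$ of these coordinates has characteristic function
$$\phi_O(w)\,\Psi_{\mathcal G}(w')\,e^{-\sigma^2\|w\|^2/2}.$$
The three factors come from the cluster, the pairs and the noise.

For the cluster, let $\eta(s)=\log(1-q+qe^{-s^2/2})$. Then
$$\log\phi_O(w)=\sum_{v\in\mathcal X}\eta\big(\sqrt{1-\Delta^2}\,w_0+\Delta\langle w',Ov\rangle\big).$$
We have $\eta\le0$, and each derivative of $\eta$ is bounded uniformly over $q\le1/2$. Expand each summand to order $t$ in $\Delta\langle w',Ov\rangle$. By the design property, the sum of the Taylor polynomials does not depend on $O$. Hence
$$|\phi_O(w)-\phi_{O'}(w)|\le C(\Delta\|w'\|)^{t+1}. \tag{A.11}$$

A pair has exactly one active atom with probability $2q(1-q)$. Given its coefficient $\xi$, the two atoms are equally likely to be the active one. The pair then contributes the factor $\cos(\Delta w'_l\xi)$ to $\Psi_{\mathcal G}$, and
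$$\mathbb E\cos^2(\Delta w_l'\xi)=\tfrac12\big(1+e^{-2\Delta^2(w_l')^2}\big).$$
Using independence of the pairs and $n\Delta^2\ge1$, we obtain, for an absolute constant $c_0>0$,
$$\mathbb E|\Psi_{\mathcal G}(w')|^2\le\prod_{l=1}^D\Big(1-q(1-q)\big(1-e^{-2\Delta^2(w_l')^2}\big)\Big)^n\le e^{-c_0\min(q\|w'\|^2,\,qn)}. \tag{A.12}$$

Next we check that
$$\sup_{w'}\ (\Delta\|w'\|)^{2t+2}\,e^{-c_0\min(q\|w'\|^2,\,qn)}\,e^{-\sigma^2\|w'\|^2/2}\le C(\Delta/\tau)^{2t+2}. \tag{A.13}$$
If $\sigma^2\ge q$, the last exponential alone gives this bound. If $\sigma^2<q$, the supremum is at most
$$C(\Delta/\sqrt q)^{2t+2}+C\sigma^{-2t-2}e^{-c_0qn}.$$
In this case $qn\ge d^{2\delta/3}/2$, so the second term is smaller than every inverse polynomial. This proves (A.13).

By Plancherel's theorem and (A.11)–(A.13),
$$\mathbb E\|P_{O,\mathcal G}-P_{O',\mathcal G}\|_{L^2}^2\le C\sigma^{-D-1}d^{-2\delta(t+1)/3}.$$
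The $D+1$ coordinates have bounded second moments. Apply Cauchy–Schwarz on the ball of radius $\varrho=d^{K+1}$, and Markov's inequality outside it:
$$\mathbb E\|P_{O,\mathcal G}-P_{O',\mathcal G}\|_{L^1}\le C(\varrho/\sigma)^{(D+1)/2}d^{-\delta(t+1)/3}+C\varrho^{-2}.$$
Choosing $t$ large in terms of $D$, $K$ and $\delta$ proves the claim.

**Every estimator misses most cluster atoms.** Fix an atom $a$ in cluster $j$. Suppose that we generate the samples with an independent copy of $O_j$ in place of $O_j$. By the claim, this changes the joint law of $a$ and the output $B$ by at most $1/d$ in total variation. It also makes $B$ independent of $a$.

The atom $a$ is uniform on a $(D-1)$-dimensional sphere of radius $\Delta$. Put $\rho=d^{-2\delta/3}\tau$. The probability that $a$ lies within distance $\rho$ of one of $2d^K$ fixed points is at most
$$Cd^K(\rho/\Delta)^{D-1}\le C/d .$$
In the original experiment, $a$ is therefore at distance more than $\rho$ from every column of $B$, with probability $1-o(1)$. Summing over the cluster atoms gives $\mathbb E\,d_R(A,B)=\Omega(\rho^2)$, which exceeds $d^{-2\delta}\tau^2$. ∎

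### A.3 Auxiliary Lemmas

In Lemmas A.3 and A.4, Assumption 3.1 holds, $\tau\le N^{-\delta}$, and $t\ge\max(2,1/\delta)$. We write $\kappa_i=\mathcal K_{z_i}(s\mapsto s^{2t})$.

**Lemma A.3.** *For every $i$, we have $1/(2N)\le\kappa_i\le CN$.*

*Proof.* Let $\mu_n=\mathbb Ez_i^n$. By assumption, $1/N\le\mu_{2t}\le(2t)!\,N$.

Expanding the definition shows that $\kappa_i-\mu_{2t}$ is a fixed linear combination of products $\mu_{n_1}\cdots\mu_{n_j}$ with $j\ge2$ and $\sum_ln_l=2t$. Every $n_l$ is at least $2$, because $\mu_1=0$. Hölder's inequality gives
$$|\mu_n|\le\mu_2^{(2t-n)/(2t-2)}\mu_{2t}^{(n-2)/(2t-2)} .$$
Each product is therefore at most $\mu_{2t}(\mu_2^t/\mu_{2t})^{(j-1)/(t-1)}$ in absolute value. Since $\mu_2^t/\mu_{2t}\le N\tau^{2t}\le1/N$, we get $\kappa_i=(1+o(1))\mu_{2t}$. ∎

**Lemma A.4.**

*(a) Let $F$ be a homogeneous polynomial of degree $2t$. Then*
$$\mathcal K_y(F)=\sum_i\kappa_iF(a_i)+\sum_{l=1}^d\kappa_l'F(e_l),$$
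*where the numbers $\kappa_l'$ do not depend on $F$.*

*(b) Let $c$ be a unit vector, let $Q:[0,1]^m\to[0,1]$ be multilinear, and let $g(s)$ be either $1$ or $s\theta(s)$. For vectors $\ell_0,\dots,\ell_m$, define*
$$F(x)=\langle x,c\rangle^{2t}\,g\Big(\tfrac{\langle x,\ell_0\rangle}{\langle x,c\rangle}\Big)\,Q\Big(\theta\big(\tfrac{\langle x,\ell_1\rangle}{\langle x,c\rangle}\big),\dots,\theta\big(\tfrac{\langle x,\ell_m\rangle}{\langle x,c\rangle}\big)\Big),$$
*with $F=0$ on $c^\perp$. Put $\Lambda=\sum_{l=0}^m(1+\|\ell_l\|)$. Then*
$$\Big|\mathcal K_y(F)-\sum_i\kappa_iF(a_i)\Big|\le CN(\Lambda\tau)^{2t},$$
*where $C$ depends only on $t$.*

*Proof.* In both parts, $F(sx)=s^{2t}F(x)$ for all real $s$. Hence $\mathcal K_{z_ia_i}(F)=\kappa_iF(a_i)$.

Let $X$ and $X'$ be independent and centered, and put $S=T_X$ and $T=T_{X'}$. These operators commute, and $T_{X+X'}=ST$. Consider
$$\log_t(ST)-\log_tS-\log_tT. \tag{A.14}$$
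This is a polynomial in $S-1$ and $T-1$ whose coefficients depend only on $t$. The full logarithm is additive as a formal power series, so every monomial of (A.14) has total degree between $t+1$ and $2t$.

(a) Each of $S-1$ and $T-1$ lowers the degree of a polynomial by at least two. So (A.14) annihilates $F$, and $\mathcal K(F)$ is additive over independent centered summands. This proves the statement when the noise has independent coordinates.

For Gaussian noise, the sum of two independent copies has the law of $\sqrt2\,\epsilon$. Hence $2\mathcal K_\epsilon(F)=2^t\mathcal K_\epsilon(F)$, and so $\mathcal K_\epsilon(F)=0$.

(b) Define the seminorm
$$|h|_*=\sum_{l=0}^m\big(|\langle h,c\rangle|+|\langle h,\ell_l\rangle|\big).$$
We first bound the derivatives of $F$. Let $\phi$ be smooth and compactly supported. Every partial derivative of order $n$ of $(v_0,v)\mapsto\phi(v/v_0)$ has the form $v_0^{-n}\tilde\phi(v/v_0)$, with $\tilde\phi$ smooth and compactly supported. By multilinearity, the partial derivatives of $Q$ of order $n$ are bounded by $2^n$ on $[0,1]^m$.

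The chain and product rules now give, for $n\le2t$ and $x\notin c^\perp$,
$$\big|\nabla^nF(x)[h_1,\dots,h_n]\big|\le C\,|\langle x,c\rangle|^{2t-n}\prod_{j=1}^n|h_j|_* . \tag{A.15}$$
The sums over the arguments of $Q$ are absorbed by the seminorms, so $C$ does not depend on $m$.

By (A.15), $F$ is of class $C^{2t-1}$ on $\mathbb R^d$, and its weak derivative of order $2t$ satisfies the same bound. Mollifying $F$ preserves this bound at order $2t$. We may therefore treat $F$ as smooth in the next calculation and then pass to the limit.

Let $X_1,\dots,X_t$ be independent and centered, each with covariance at most $\tau^2I$. Minkowski's inequality gives $\mathbb E|X_j|_*^2\le\Lambda^2\tau^2$. Applying Taylor's formula once in each $X_j$ yields
$$\prod_{j=1}^t(T_{X_j}-1)F(x)=\mathbb E\int_{[0,1]^t}\nabla^{2t}F\Big(x+\sum_js_jX_j\Big)[X_1,X_1,\dots,X_t,X_t]\prod_j(1-s_j)\,ds .$$
By (A.15), this is at most $C(\Lambda\tau)^{2t}$ in absolute value, uniformly in $x$. Each further factor $S-1$ or $T-1$ at most doubles the supremum norm. So whenever $X$ and $X'$ have covariance at most $\tau^2I$, the operator (A.14) maps $F$ to a function bounded by $C(\Lambda\tau)^{2t}$.

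Apply this with $X=\epsilon+\sum_{j<i}z_ja_j$ and $X'=z_ia_i$, for $i=1,\dots,p$. Summing gives
$$\Big|\mathcal K_y(F)-\mathcal K_\epsilon(F)-\sum_i\kappa_iF(a_i)\Big|\le Cp(\Lambda\tau)^{2t}.$$
Finally, $|F(x)|\le4\langle x,c\rangle^{2t}$. The tail assumption on the noise therefore gives $|\mathcal K_\epsilon(F)|\le CN\tau^{2t}$. ∎

**Lemma A.5.** *Let $t\ge2$ be a power of two, and let $\tilde{\mathbb E}$ be a pseudo-expectation of degree $2t$ on the sphere.*

*(a) If $g$ is a product of $j\le t$ affine forms $\alpha+\langle v,x\rangle$, each with $\alpha^2+\|v\|^2\le M^2$, then $\tilde{\mathbb E}g^2\le(2M^2)^j$.*

*(b) Let $a$ be a unit vector, $P=I-aa^T$, and $s=1-\langle a,x\rangle$. Then $(\tilde{\mathbb E}s)^t\le\tilde{\mathbb E}s^t$ and $\tilde{\mathbb E}\|Px\|^{2t}\le2^t\,\tilde{\mathbb E}s^t$.*

*Proof.* (a) The polynomial $M^2(1+\|x\|^2)-(\alpha+\langle v,x\rangle)^2$ is a sum of squares of affine forms. Multiply it by the square of the remaining factors, and use induction on $j$.

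(b) The first inequality follows from repeated use of Cauchy–Schwarz. For the second, we have $2s=\|x-a\|^2$ and $s(2-s)=\|Px\|^2$ modulo $\|x\|^2-1$. Also,
$$2^ts^t-s^t(2-s)^t=\sum_{j=0}^{t-1}2^{t-1-j}s^{t+1}(2-s)^j .$$
For even $j$, the polynomial $s^{t+1}(2-s)^j$ is congruent to $\frac12\|x-a\|^2\big(s^{t/2}(2-s)^{j/2}\big)^2$. For odd $j$, it is congruent to $\|Px\|^2\big(s^{t/2}(2-s)^{(j-1)/2}\big)^2$. Both are sums of squares of polynomials of degree at most $t$, so they have nonnegative pseudo-expectation. ∎
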